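\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sbm}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newcommand{\app}[2]{\bigskip\setcounter{equation}{0}%
\renewcommand{\theequation}{#1.\arabic{equation}}%
\noindent{\bf APPENDIX #1: #2.}}

\begin{document}
\begin{center}
{\LARGE\bf Almost Sure Noise Tolerance of\\[0.4ex]
Disturbance Observer-Based Boundary Control\\[0.8ex]
for a Stochastic Heat Equation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
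\vspace{3mm}

\noindent{\bf Abstract:} The disturbance observer-based boundary control of Wu, Zhou, Deng and Guo stabilizes a stochastic heat equation when the intensity $\sigma$ of the multiplicative noise is below a bound set by the gains. We ask whether almost sure stability needs any such bound. For observable exosystems with imaginary spectrum, we prove that some controller of this family is almost surely exponentially stabilizing for every $\sigma\in\R$ if and only if the exosystem generates only bounded disturbances. Otherwise all sufficiently strong noise destabilizes every controller of the family, although the same noise stabilizes the undisturbed plant. We find the strong noise asymptotics of the closed-loop Lyapunov exponent, and show that for a large backstepping parameter $c$ the noise acts as a reduction of the observer gain by the factor $1-c^{-2c/\sigma^2}$. For a fixed observer gain, the largest tolerable $\sigma^2$ is of order $c\log^3c$ for ramp disturbances, and of order $c\log c$ when a finite gain reduction destabilizes the observer. Both constants are explicit.

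\vspace{3mm}
\noindent{\bf Keywords:} Stochastic heat equation; boundary control; disturbance observer; almost sure stability; Lyapunov exponent.

\vspace{3mm}
\noindent{\bf AMS subject classifications:} 93E15, 37H15, 60H15, 93B52.

\section{Introduction}

A controlled process is usually exposed to two kinds of uncertainty: structured disturbances, such as offsets, drifts and vibrations, and random fluctuations of its parameters. Disturbance observer-based control (DOBC) removes the first kind by estimating it and subtracting the estimate from the input. The second kind is normally assumed to be small. Multiplicative noise, however, can improve the behaviour of sample paths while it destroys the stability of moments \cite{ACW,Kh}. It is therefore not clear that smallness has anything to do with almost sure disturbance rejection.

Wu, Zhou, Deng and Guo \cite{WZDG} brought DOBC to stochastic distributed parameter systems. For an anti-stable heat equation with noise $\sigma y\,dB$, they combined a backstepping feedback with parameter $c$ and an observer with gain $L$. They proved mean square and almost sure exponential stability under a bound on $|\sigma|$ which includes $\sigma^2<2(c-1)/3$. They showed for a single sinusoid that retuning makes the bound arbitrarily large, and noted the difficulty of doing so for exosystems of order above two. Recent results for parabolic equations with finite-dimensional feedback \cite{AHR,HLP} also obtain almost sure stability together with mean square stability. For uncontrolled equations the two notions are known to separate \cite{ERS,HLP}. Output regulation of finite-dimensional stochastic systems is treated in \cite{MS}.

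Nevertheless, mean square estimates cannot tell whether a \emph{fixed} controller works without a bound on $\sigma$, because the loop of \cite{WZDG} is never mean square stable for $\sigma^2\ge2c$. The question concerns the sign of a Lyapunov exponent. The closest earlier results on this exponent are two-dimensional and correspond to a constant disturbance. In that case there are exact formulas in terms of Bessel functions \cite{BCGL,CGG}, and the logarithm which appears below is the borderline case of the Derrida--Hilhorst singularity \cite{DH}; see \cite[Proposition 1.3]{CGG}. Other large noise asymptotics are given in \cite{PW}. We know of no earlier result covering several frequencies or Jordan blocks.

In this paper we answer the question for the controllers of \cite{WZDG} and for observable exosystems of any order with imaginary spectrum. The contributions are the following. a)~If the disturbances are bounded, an explicit $L$ and any sufficiently large $c$ give almost sure exponential stability for all $\sigma$ at once. b)~If the exosystem has a nontrivial Jordan block, every choice of $(c,L)$ is almost surely unstable for all large $|\sigma|$. c)~For large $c$, the noise is shown to act as a loss of observer gain. This gives the exact asymptotic noise tolerance for ramps and for observers with a finite gain reduction margin.

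Section \ref{S2} describes the problem. Section \ref{S3} recalls the controller and states the results. Section \ref{S4} gives examples and Section \ref{S5} concludes. All proofs are in the appendices.

\section{Problem formulation and preliminaries}\label{S2}

Let $B$ be a standard scalar Brownian motion on a complete filtered probability space. For a square matrix $N$, let $\alpha(N)$ be the largest real part of its eigenvalues. For $Q>0$ put $\langle x,x'\rangle_Q=x^\top Qx'$ and $|x|_Q^2=\langle x,x\rangle_Q$. We write $f\sim g$ when $f/g\to1$. Euler's constant is $\gamma_E$, and $K$ denotes a positive constant that may change from line to line.

The plant and the exosystem are
\begin{equation}\label{plant}
\left\{\begin{array}{l}
dy=[y_{xx}+a(x)y]dt+\sigma y\,dB(t),\quad 0<x<1,\\
y_x(0,t)=0,\quad y_x(1,t)=u(t)+w(t),\\
\dot\xi=A\xi,\quad w=C\xi.
\end{array}\right.
\end{equation}
The equation is in the It\^o sense, $a\in C^1[0,1]$, $A\in\R^{n\times n}$ and $C\in\R^{1\times n}$. Initial values are $\mathcal F_0$-measurable and square integrable, with $y(\cdot,0)$ taking values in $L^2(0,1)$. The constant $\sigma$ is unknown, and no bound on it is given. Replacing $B$ by $-B$, we may suppose $\sigma\ge0$.

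\medskip
{\bf Assumption (A1).} The pair $(A,C)$ is observable.

{\bf Assumption (A2).} All eigenvalues of $A$ lie on the imaginary axis.
\medskip

Let $i\omega_j$ be the distinct eigenvalues of $A$, let $m_j$ be their algebraic multiplicities, and put $m=\max_jm_j$. By (A1), each eigenvalue has a single Jordan block.

\begin{remark}
Under (A1)--(A2), the disturbances are the real sums of terms $t^le^{i\omega_jt}$ with $l<m_j$. They are all bounded exactly when $m=1$. The simplest other case is the \emph{ramp exosystem}, for which $\det(sI-A)=s^2$.
\end{remark}

A gain $L\in\R^n$ is called \emph{admissible} if $A+LC$ is Hurwitz. We put
\begin{equation}\label{pq}
p(s)=\det(sI-A),\quad q(s)=\det(sI-A-LC),\quad\text{so that}\quad C(sI-A)^{-1}L=1-\frac{q(s)}{p(s)}.
\end{equation}
For admissible $L$, taking traces gives $CL<0$. Also $(A,L)$ is controllable, because $p$ and $q$ have no common root.

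\section{DOBC boundary control design and main results}\label{S3}

We first recall the design of \cite{WZDG}. Fix $c>0$ and an admissible $L$, and put $\lambda=c+\pi^2$. Let $k$ solve
$$k_{xx}-k_{rr}=(c+a(r))k,\qquad k_r(x,0)=0,\qquad k(x,x)=-\tfrac12\int_0^x(a(r)+c)dr.$$
The transformation $z(x,t)=y(x,t)-\int_0^xk(x,r)y(r,t)dr$ is bounded and boundedly invertible on $L^2(0,1)$ \cite{SK}. The controller is
\begin{equation}\label{control}
\left\{\begin{array}{l}
u(t)=k(1,1)y(1,t)+\int_0^1k_x(1,r)y(r,t)dr-C\widehat\xi(t),\\[1mm]
\widehat\xi=\vartheta+LZ,\qquad \dot\vartheta=A\vartheta+(A+\lambda I)LZ,\qquad Z(t)=\int_0^1\cos(\pi x)z(x,t)dx.
\end{array}\right.
\end{equation}
It does not contain $\sigma$. With the estimation error $\eta=\widehat\xi-\xi$, the closed loop becomes
\begin{gather}
dz=(z_{xx}-cz)dt+\sigma z\,dB,\qquad z_x(0,t)=0,\qquad z_x(1,t)=-C\eta(t),\label{target}\\
dZ=(-\lambda Z+C\eta)dt+\sigma Z\,dB,\qquad d\eta=(A+LC)\eta\,dt+\sigma LZ\,dB.\label{Zeta}
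\end{gather}

\begin{definition}
The closed loop is almost surely exponentially stable if, for all initial values,
$$\limsup_{t\to\infty}\frac1t\log\big(|y(\cdot,t)|_{L^2(0,1)}+|\eta(t)|\big)<0\quad\text{almost surely.}$$
\end{definition}

In the variable $X=\eta-LZ$, system \eqref{Zeta} reads
\begin{equation}\label{ZX}
dZ=(-\ell Z+CX)dt+\sigma Z\,dB,\qquad \dot X=AX+bZ,
\end{equation}
where $\ell=\lambda-CL>0$ and $b=(A+\lambda I)L$. Let $\Phi(t)$ be its fundamental matrix. By the Furstenberg--Kesten theorem \cite{FKe}, $t^{-1}\log\|\Phi(t)\|$ converges almost surely and in mean to a constant $\gamma=\gamma(c,L,\sigma)$, the top Lyapunov exponent.

\begin{lemma}\label{L1}
Suppose that (A1)--(A2) hold, $c>0$ and $L$ is admissible. For every $\sigma$ the closed loop has a unique weak solution, and almost surely
\begin{equation}\label{rate}
\limsup_{t\to\infty}\frac1t\log\big(|y(\cdot,t)|_{L^2(0,1)}+|\eta(t)|\big)\le\max\{\gamma,-c-\sigma^2/2\}.
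\end{equation}
It is almost surely exponentially stable if and only if $\gamma<0$. If $\gamma>0$ and $(Z(0),\eta(0))\ne0$, then $\limsup_{t\to\infty}t^{-1}\log|y(\cdot,t)|_{L^2(0,1)}=\gamma$ almost surely.
\end{lemma}
{\bf Proof.} See Appendix A.
\medskip

We shall need $\gamma$ in several limits and in several systems of coordinates. To treat them together, consider a sequence of systems
\begin{equation}\label{seq}
dZ=(-\ell Z+CX)dt+\sigma Z\,dB,\qquad \dot X=\tilde AX+\beta vZ,
\end{equation}
with $\ell\ge0$, $\beta\ge1$ and $v\in\R^n$. All coefficients may depend on the index, which is suppressed. Put
$$\delta=2/\sigma^2,\qquad \kappa=\ell\delta,\qquad \mu=\beta\delta,\qquad \rho=\mu\delta.$$
We call \eqref{seq} a \emph{strong noise sequence} if $\tilde A$ is bounded and
$$C\to C_0,\qquad v\to v_0\ne0,\qquad \kappa\to0,\qquad\mu\to0,\qquad\rho^\kappa\to\chi\in[0,1].$$
With $\psi(u)=u^\kappa e^{-u}$, define
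\begin{equation}\label{D}
M=\int_\rho^\infty\psi(u)du,\qquad \Lambda=\frac1M\int_\rho^\infty\psi(u)\frac{du}u,\qquad D=\tilde A+\mu\Lambda\,vC.
\end{equation}
Then $\delta^2\le\rho\le\mu^2$, $M\to1$, and
\begin{equation}\label{Lam}
\Lambda\sim\int_\rho^1u^{\kappa-1}du\to\infty.
\end{equation}
For $Q>0$ and $\theta\ne0$, let $W_Q(\theta)$ be the complex number given by
\begin{equation}\label{W}
\re W_Q=C_0\theta\,\frac{\langle v_0,\theta\rangle_Q}{|\theta|_Q^2},\qquad |W_Q|=|C_0\theta|\frac{|v_0|_Q}{|\theta|_Q},\qquad \im W_Q\ge0.
\end{equation}
Finally, define a continuous function on the closed upper half plane by
$$J(W)=\im W\cdot\arg W-\re W\,(\log|W|+\gamma_E),\qquad J(0)=0.$$
The next lemma expands $\gamma$ into a term due to the effective drift $D$ and a smaller term due to rare large excursions of $Z$.

\begin{lemma}\label{L2}
To each term of a strong noise sequence one can attach a probability measure $\nu$ on the unit sphere of $\R^n$ so that the following hold.

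(i) For every smooth $\varphi$ on $\R^n\setminus\{0\}$, positively homogeneous of degree zero,
\begin{equation}\label{inv}
\int\nabla\varphi(\theta)\cdot D\theta\,d\nu=O(\mu).
\end{equation}

(ii) Along any subsequence on which $\nu\to\nu_0$ weakly, and for every fixed $Q>0$,
\begin{equation}\label{master}
\gamma=\int\frac{\langle\theta,D\theta\rangle_Q}{|\theta|_Q^2}\,d\nu+\mu\chi\int J(W_Q(\theta))\,d\nu_0+o(\mu).
\end{equation}
\end{lemma}
{\bf Proof.} See Appendix B.
\medskip

The measure $\nu$ does not depend on $Q$. Comparing \eqref{master} for different norms shows where it concentrates, and this gives lower bounds on $\gamma$ as well as upper bounds.

\begin{lemma}\label{L3}
Consider a strong noise sequence with $D=S+hH$, where $H\to H_0$ and $h/\mu\to\infty$. Here $S$ is a fixed real matrix, diagonalizable with imaginary spectrum and eigenprojections $\Pi_j$. Suppose that either $h\to0$, or $S=0$ and $h=1$. Put $D_0=\sum_j\Pi_jH_0\Pi_j$. Write $\R^n=E_1\oplus E_2$, where $E_1$ is the spectral subspace of $D_0$ for the eigenvalues of real part $\alpha(D_0)$, and $E_2$ is the complementary spectral subspace. Then:

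(i) every limit $\nu_0$ is invariant under the flows induced on the sphere by $e^{tS}$ and $e^{tD_0}$;

(ii) $\limsup\gamma/h\le\alpha(D_0)$;

(iii) $\gamma/h\to\alpha(D_0)$, provided that $\chi>0$, $v_0\notin E_2$, and $\ker C_0$ contains no nonzero subspace invariant under both $S$ and $D_0$.
\end{lemma}
{\bf Proof.} See Appendix C.
\medskip

We return to the closed loop, and first keep the controller fixed. For each $j$ with $m_j=m$ define
\begin{equation}\label{rj}
r_j=-(\lambda+i\omega_j)\frac{m!\,q(i\omega_j)}{p^{(m)}(i\omega_j)}\ne0,
\end{equation}
and let $\alpha_*$ be the largest real part of all $m$-th roots of these numbers.

\begin{theorem}\label{T1}
Suppose that (A1)--(A2) hold, and fix $c>0$ and an admissible $L$. As $\sigma\to\infty$,
\begin{equation}\label{strong}
\gamma=(\alpha_*+o(1))\left(\frac{4(m+1)}{m}\,\frac{\log\sigma}{\sigma^2}\right)^{1/m}.
\end{equation}
If $m\ge2$, then $\alpha_*>0$ unless $m=2$ and all $r_j$ are negative real numbers. In that exceptional case
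\begin{equation}\label{crit}
0<\liminf_{\sigma\to\infty}\gamma\,\sigma\sqrt{\log\sigma}\le\limsup_{\sigma\to\infty}\gamma\,\sigma\sqrt{\log\sigma}<\infty,
\end{equation}
and for the ramp exosystem $\gamma\sim\pi\sqrt{\lambda q(0)}\big/\big(2\sigma\sqrt{6\log\sigma}\big)$. In particular, if $m\ge2$, then $\gamma>0$ for all sufficiently large $\sigma$.
\end{theorem}
{\bf Proof.} See Appendix D.
\medskip

Next we let $c$ grow. Put $g(c,\sigma)=1-c^{-2c/\sigma^2}$, with $g(c,0)=1$.

\begin{theorem}\label{T2}
Suppose that (A1)--(A2) hold, and fix an admissible $L$. Take any sequence of pairs $(c,\sigma)$ with $c\to\infty$ and $g(c,\sigma)\to g\in[0,1]$. If $g<1$, then
$$\gamma(c,L,\sigma)\to\alpha(A+gLC).$$
If $g=1$, then $\limsup\gamma(c,L,\sigma)<0$.
\end{theorem}
{\bf Proof.} See Appendix E.
\medskip

The answer to our question is the following.

\begin{theorem}\label{T3}
Suppose that (A1)--(A2) hold. There exist $c>0$ and an admissible $L$ for which the closed loop is almost surely exponentially stable for every $\sigma\in\R$ if and only if $m=1$. When $m=1$, any $L$ such that
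\begin{equation}\label{G}
A+gLC\ \text{is Hurwitz for all }g\in(0,1],\qquad \re\frac{q(i\omega_j)}{p'(i\omega_j)}>0\ \text{ for all }j,
\end{equation}
has this property for all $c$ above some $c_0(A,C,L)$. Condition \eqref{G} holds for $L=-PC^\top$, where $P>0$ is any solution of $AP+PA^\top=0$.
\end{theorem}
{\bf Proof.} See Appendix F.
\medskip

When a bound on the noise is needed, it is measured by the \emph{almost sure noise tolerance} $\sigma_*(c,L)=\inf\{\sigma>0:\gamma(c,L,\sigma)\ge0\}$.

\begin{theorem}\label{T4}
Suppose that (A1)--(A2) hold, fix an admissible $L$, and let $c\to\infty$.

(i) For the ramp exosystem, with $q(s)=s^2+q_1s+q_0$,
$$\sigma_*^2\sim\frac{8q_1^2}{\pi^2q_0}\,c\log^3c.$$

(ii) Let $g_*\in(0,1)$. Suppose that $A+gLC$ is Hurwitz for $g\in(g_*,1]$, and that $\alpha(A+gLC)>0$ for values $g<g_*$ arbitrarily close to $g_*$. Then
$$\sigma_*^2\sim\frac{2c\log c}{|\log(1-g_*)|}.$$
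\end{theorem}
{\bf Proof.} See Appendix G.

\begin{remark}
These tolerances lie beyond the mean square range. If $z(\cdot,0)\equiv1$ and $\eta(0)=0$, then $Z\equiv0$, $\eta\equiv0$ and $\E|z(\cdot,t)|^2_{L^2(0,1)}=e^{(\sigma^2-2c)t}$. Mean square stability therefore requires $\sigma^2<2c$.
\end{remark}

\begin{remark}
The instability in Theorem \ref{T1} comes from the observer: with $\eta\equiv0$, system \eqref{target} has exponent at most $-c-\sigma^2/2$. Informally, strong noise makes $Z$ much smaller than its mean for most of the time, so the observer receives too weak a signal. Accordingly, for $m=1$ the condition $\alpha_*<0$ is a phase condition of the kind known from low-gain regulators \cite{Da}.
\end{remark}

\begin{remark}
The proof of Lemma \ref{L2} inserts a perturbed test function into Khasminskii's formula \cite{Kh}. The weight $\psi$ is suggested by Dufresne's result \cite{Du} that the integral of a decaying geometric Brownian motion is inverse gamma distributed. As a check, take $n=1$, $\tilde A=\ell=0$ and $C=v=1$. Then \eqref{master} gives $\gamma=\mu(\log(1/\rho)-2\gamma_E+o(1))$. This agrees with the exact value $\sigma^2xK_0(x)/(4K_1(x))$, $x=2\sqrt\rho$, in \cite[Theorem 1.1]{CGG}, where $K_0,K_1$ are modified Bessel functions.
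\end{remark}

\section{Numerical examples}\label{S4}

The numbers in this section are evaluations of the formulas above, not simulations.

First take the data of \cite{WZDG}: $A=\sbm{0&2\\-2&0}$, $C=[1,0]$ and $c=1.02$. The theorems there require $|\sigma|<0.116$. For $L=[l_1,l_2]^\top$, formula \eqref{rj} gives $\alpha_*=\lambda l_1/2+l_2$. The gain $L=[-5,-1]^\top$ used there has $\alpha_*\approx-28.2$, so that loop is also stable for all sufficiently large $\sigma$. This gain satisfies \eqref{G}, since $\det(sI-A-gLC)=s^2+5gs+4+2g$ and $\re[q(2i)/p'(2i)]=5/2$. It therefore tolerates every intensity once $c$ is large enough, though we do not claim that $c=1.02$ suffices. The gain $L=[-0.1,1]^\top$ is admissible too, but at $c=1.02$ it has $\alpha_*\approx0.46$, and strong noise destabilizes it.

For the ramp exosystem with $q(s)=(s+\omega)^2$, $\omega>0$, Theorem \ref{T4}(i) gives $\sigma_*^2\sim(32/\pi^2)c\log^3c$.

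For quadratic disturbances take $p(s)=s^3$ and $q(s)=(s+\omega)^3$. Routh's test applied to $s^3+g(3\omega s^2+3\omega^2s+\omega^3)$ gives $g_*=1/9$. Hence $\sigma_*^2\sim2c\log c/\log(9/8)\approx16.98\,c\log c$. In the last two examples the leading term does not depend on the observer bandwidth $\omega$.

\section{Concluding remarks}\label{S5}

Under (A1)--(A2), the controller \eqref{control} can be tuned for almost sure stability without any bound on the noise intensity exactly when the modelled disturbances are bounded. For large $c$, the noise acts as a reduction of the observer gain. Three matters are left open. The threshold $c_0$ comes from a compactness argument and is not explicit. The sign of $\gamma$ for large $\sigma$ is not decided when $m=1$ and $\alpha_*=0$. Finally, the impossibility result concerns the family \eqref{control}, and we have not proved it for all linear controllers.

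\app{A}{Proof of Lemma \ref{L1}}
The linear system \eqref{Zeta} has a unique solution, with locally bounded second moments. Testing \eqref{target} with $\cos(j\pi x)$, $j\ge0$, gives for the cosine coefficients
$$dz_j=[-(c+j^2\pi^2)z_j-(-1)^jC\eta]dt+\sigma z_jdB.$$
These equations have unique solutions, and $z_1=Z$. Put $\mathcal E(t,s)=e^{\sigma(B(t)-B(s))-(c+\sigma^2/2)(t-s)}$ and let $e^{t\Delta}$ be the Neumann heat semigroup. Summing the solutions gives
\begin{equation}\label{mild}
z(\cdot,t)=\mathcal E(t,0)e^{t\Delta}z(\cdot,0)-\int_0^t\mathcal E(t,s)\,G(\cdot,t-s)\,C\eta(s)ds,
\end{equation}
where $G(x,t)=1+2\sum_{j\ge1}(-1)^je^{-j^2\pi^2t}\cos(j\pi x)$. We have $|G(\cdot,t)|_{L^2}\le K(1+t^{-1/4})$, and $\mathcal E(t,s)$ is independent of $\mathcal F_s$. Thus the series converges in $C([0,T];L^2(\Omega;L^2(0,1)))$ and defines the unique weak solution. Since $B(t)=o(t)$ and $\limsup t^{-1}\log|\eta(t)|\le\gamma$ almost surely, \eqref{mild} gives \eqref{rate}.

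Suppose now that $\gamma\ge0$, so that $\sigma\ne0$. We use the following form of Furstenberg's theorem \cite{FKi}. Let $N_i$ be i.i.d.\ invertible matrices with $\log^+\|N_1^{\pm1}\|$ integrable, and suppose that no proper nonzero subspace is almost surely invariant. Then each fixed nonzero vector grows almost surely at the top exponent of their products.

We apply this to the increments of $\Phi$ over a short time $t_0$. Let $N$ be the drift matrix of \eqref{ZX} and $P_Z$ the projection on the $Z$-axis. A subspace almost surely invariant under $\Phi(t_0)$ is invariant under its mean $e^{t_0N}$. By Girsanov's theorem it is also invariant under $e^{t_0(N+\sigma P_Z)}$. For small $t_0$ we may take logarithms, so it is invariant under $N$ and $P_Z$. Thus it has the form $\{0\}\times V$ or $\R\times V$, with $AV\subset V$. In the first case $V\subset\ker C$, so $V=0$. In the second case $b\in V$, hence $L\in V$ and $V=\R^n$.

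Therefore every nonzero solution of \eqref{ZX} has exponent $\gamma$. Since $|Z|\le K|y|_{L^2}$, the loop is not almost surely exponentially stable. If $\gamma>0$, then $\limsup t^{-1}\log|Z|=\gamma$. Otherwise $\dot X=AX+bZ$ and (A2) would give $X$ an exponent below $\gamma$ as well. Together with \eqref{rate}, this proves the last assertion.\hfill$\Box$

\app{B}{Proof of Lemma \ref{L2}}
We may discard finitely many terms of the sequence, and constants do not depend on its index. Put $\zeta=\mu Z$. The generator $\cL$ of $(\zeta,X)$ satisfies
\begin{equation}\label{gen}
\delta\cL=\zeta^2\partial_\zeta^2+(\rho CX-\kappa\zeta)\partial_\zeta+(\zeta v+\delta\tilde AX)\cdot\nabla_X.
\end{equation}

{\bf Step 1: The measure.} A smooth function $F$ on $\R^{n+1}\setminus\{0\}$ is said to have \emph{type} $\iota$ if $F(rx)=F(x)+\iota\log r$ for $r>0$. Then $\cL F$ is homogeneous of degree zero. Start $x(t)=(\zeta(t),X(t))$ at a uniformly distributed unit vector independent of $B$, and let $\Phi$ be the fundamental matrix in these coordinates. Projecting $x(0)$ on a top right singular vector of $\Phi(T)$ shows that $\E\log|x(T)|=\E\log\|\Phi(T)\|+O(1)$ as $T\to\infty$. Let $\nu$ be a limit point of the time averages of the laws of $x(t)/|x(t)|$. It\^o's formula gives
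\begin{equation}\label{FK}
\int\cL F\,d\nu=\iota\gamma\qquad\text{for every $F$ of type }\iota.
\end{equation}
Put $\theta=X/|X|$, $s=\zeta/|X|$ and $Y=s/\rho$. Where $X=0$, let $|s|=\infty$ and let $\theta$ be a fixed unit vector. The measure in the lemma is the law of $\theta$, for which we keep the letter $\nu$.

\medskip
{\bf Step 2: A tail estimate.} We claim that
\begin{equation}\label{tail}
\nu\{|s|>r\}\le K\rho/r,\qquad 0<r\le1.
\end{equation}
By \eqref{gen}, for a function $G$ of $s$,
\begin{equation}\label{Ls}
\delta\cL G(s)=s^2G''-\kappa sG'+\big(\rho C\theta-s^2\langle v,\theta\rangle-\delta s\langle\theta,\tilde A\theta\rangle\big)G'.
\end{equation}
Since $\delta^2\le\rho$, the last bracket is at most $K_1(\rho+s^2)$ in absolute value, with $K_1\ge1$. Take
$$G(s)=\int_0^{|s|}e^{-x/r}\omega(x/\varepsilon)dx,$$
where $\omega$ is smooth and nondecreasing, vanishes near $0$, and equals $1$ on $[1,\infty)$. This function extends smoothly across $X=0$ and has type zero. We have $-\kappa sG'\le0$, and the term of \eqref{Ls} containing $\omega'$ is $O(\varepsilon)$. Applying \eqref{FK} and letting $\varepsilon\to0$ yields
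\begin{equation}\label{loc}
\int s^2e^{-|s|/r}d\nu\le2K_1\rho r,\qquad 0<r\le r_0:=1/(2K_1).
\end{equation}

To control a neighbourhood of $X=0$, take $F=\zeta^3\langle v,X\rangle/(\zeta^2+|X|^2)^2$. On the unit sphere, $\delta\cL F$ is uniformly Lipschitz, is bounded in absolute value by $K\zeta^2$, and equals $|v|^2$ at $X=0$. Hence $\delta\cL F\ge|v_0|^2/2$ on $\{|X|<a_0\}$ for a fixed $a_0>0$. By \eqref{FK} and by \eqref{loc} with $r=r_0$,
$$\nu\{|X|<a_0\}\le K\int_{\{|X|\ge a_0\}}\zeta^2d\nu\le K\rho.$$
It follows that $\nu\{|s|>r_0\}\le K\rho$. For $r\le r_0$, \eqref{loc} gives $\nu\{r/2<|s|\le r\}\le K\rho/r$. A dyadic summation proves \eqref{tail}. Consequently
\begin{equation}\label{mom}
\int\min(1,|s|)^{3/4}d\nu\le K\rho^{3/4}=o(\mu),\qquad \int\min(1,|s|)^{3/2}d\nu\le K\rho.
\end{equation}
Moreover, $Y$ is asymptotically tight and $\log(2+|Y|)1_{\{|s|\le1\}}$ is uniformly integrable.

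\medskip
{\bf Step 3: The limit law of $Y$.} Suppose that the law of $\theta$ tends to $\nu_0$. We show that $(\theta,Y)$ tends in law to $(\theta,C_0\theta/U)$, where $\theta$ has law $\nu_0$ and $U$ is an independent exponential variable of mean one.

For smooth $\varphi$ and $G\in C_c^\infty(\R)$, formulas \eqref{gen} and \eqref{Ls} give, uniformly,
$$\delta\cL[\varphi(\theta)G(Y)]=\varphi(\theta)\big[Y^2G''(Y)+C_0\theta\,G'(Y)\big]+o(1).$$
Take any limit of the joint laws. By \eqref{FK}, for $\nu_0$-almost every $\theta$ the conditional law $\varpi$ of $Y$ satisfies $(Y^2\varpi)'=C_0\theta\,\varpi+j_0$ in distributions, for some constant $j_0$. Thus $Y^2\varpi$ is a function of locally bounded variation, equal to $j_0Y+O(1)$. It is nonnegative, so $j_0=0$. Both of its one-sided limits at $0$ vanish, because $\varpi$ is finite.

If $C_0\theta=0$, it follows that $\varpi$ is the point mass at $0$. Otherwise $\varpi$ has no atom at $0$, and on each half line its density is a multiple of $Y^{-2}e^{-C_0\theta/Y}$. This is integrable only on the half line where $Y$ has the sign of $C_0\theta$. In both cases $\varpi$ is the law of $C_0\theta/U$.

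\medskip
{\bf Step 4: The corrected test function.} Let $f(X,t)$ have type $\iota$ on $(\R^n\times\R)\setminus\{0\}$ and be even in the auxiliary variable $t$. Put
$$F(\zeta,X)=\int_\rho^\infty f\Big(X+\frac\zeta uv,\frac\zeta u\Big)\psi(u)du,\qquad \phi(X,t)=\frac d{dt}f(X+tv,t).$$
Since $|(X+tv,t)|\ge(|X|+|t|)/K$, the function $F$ is smooth away from the origin. Its type is $\iota M$. Using $\psi'=(\kappa/u-1)\psi$, we find
$$(\zeta^2\partial_\zeta^2-\kappa\zeta\partial_\zeta+\zeta v\cdot\nabla_X)F=-\zeta\int_\rho^\infty\frac d{du}\big[\phi(X,\zeta/u)\psi(u)\big]du-\zeta\int_\rho^\infty f_t\,\psi\,du.$$
Here and below, $f_t$ and $\nabla_Xf$ under an integral in $u$ are evaluated at $(X+\zeta v/u,\zeta/u)$. Therefore $\cL F=T_1+T_2+T_3-T_4$, where
\begin{align*}
T_1&=\int_\rho^\infty\nabla_Xf\cdot\tilde AX\,\psi\,du,&
T_2&=\mu\psi(\rho)\,\frac\zeta\rho\,\phi\Big(X,\frac\zeta\rho\Big),\\
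T_3&=\mu\,CX\int_\rho^\infty\phi\Big(X,\frac\zeta u\Big)\psi(u)\frac{du}u,&
T_4&=\frac\zeta\delta\int_\rho^\infty f_t\,\psi\,du.
\end{align*}
Each $T_i$ is homogeneous of degree zero. On $\{|s|>1\}$, the bound $|\nabla f(X+tv,t)|\le K/|t|$ shows that $T_1$, $T_2$, $T_3$ and $\delta T_4$ are bounded. This set has measure $O(\rho)=o(\mu)$.

On $\{|s|\le1\}$ we evaluate at $(\zeta,X)=(s,\theta)$. We have $|\nabla f(\theta+tv,t)-\nabla f(\theta,0)|\le K\min(1,|t|)$. Substituting $u=\rho/x$ in $T_3$, we obtain
\begin{align*}
T_1&=M\nabla_Xf(\theta,0)\cdot\tilde A\theta+O(|s|^{3/4}),\qquad T_2=\mu\psi(\rho)\,Y\phi(\theta,Y),\\
T_3&=M\mu\Lambda\,\nabla_Xf(\theta,0)\cdot vC\theta+\mu\,C\theta\int_0^1[\phi(\theta,xY)-\phi(\theta,0)]\,\psi(\rho/x)\frac{dx}x.
\end{align*}
Here $0\le\psi\le1$, and $\psi(\rho/x)\to\chi$ for each $x>0$. The function $Y\phi(\theta,Y)$ is bounded, and the last integral is at most $K\log(2+|Y|)$ in absolute value. Steps 1--3 now give
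\begin{equation}\label{exp}
M\Big[\iota\gamma-\int\nabla_Xf(\theta,0)\cdot D\theta\,d\nu\Big]=\mu\chi\int\mathcal Jf\,d\nu_0-\int T_4\,d\nu+o(\mu).
\end{equation}
With $\Psi(x)=\frac d{dx}f(\theta+xv_0C_0\theta,\,xC_0\theta)$, the bounded function $\mathcal Jf$ is
\begin{equation}\label{Jf}
\mathcal Jf(\theta)=\E\Big[\frac{\Psi(1/U)}U+\int_0^{1/U}\frac{\Psi(x)-\Psi(0)}x\,dx\Big]
=\int_0^\infty\big[\Psi(x)-\Psi(0)(1-e^{-1/x})\big]\frac{dx}x.
\end{equation}
The second equality holds because $1/U$ has density $x^{-2}e^{-1/x}$.

Since $f$ is even in $t$, we have $|f_t(\theta+tv,t)|\le K|t|/(1+t^2)\le K|t|^{1/2}$. Hence $|\delta T_4|\le K\min(1,|s|)^{3/2}$, and $\int T_4\,d\nu=O(\mu)$ by \eqref{mom}. Taking $f(X,t)=\varphi(X)[1-\omega(|t|/|X|)]$ in \eqref{exp} proves \eqref{inv} along every subsequence on which $\nu$ converges. By compactness, (i) follows.

\medskip
{\bf Step 5: Proof of (ii).} Take $f=\frac12\log(|X|_Q^2+\varepsilon^2t^2)$ with $0<\varepsilon\le1$. For $\zeta\ne0$ and $X\ne0$, put $u_0=|\zeta||v|_Q/|X|_Q\le K|s|$. The triangle inequality and the substitution $u=u_0x$ give
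$$0\le\delta T_4=\int_\rho^\infty\frac{\varepsilon^2u\psi(u)\,du}{|uX/\zeta+v|_Q^2+\varepsilon^2}\le\int_0^\infty\frac{\varepsilon^2(u_0x)^2\psi(u_0x)}{|v|_Q^2(x-1)^2+\varepsilon^2}\,\frac{dx}x.$$
As $u^2\psi(u)\le Ku^{3/2}$, this is at most $K\varepsilon|s|^{3/2}$. It is also at most $K\varepsilon$: on $x<1/2$ use $\int u\psi\,du\le K$, and on $x\ge1/2$ use $u^2\psi\le K$. These constants do not depend on $\varepsilon$, and the bounds extend by continuity to $\zeta=0$ and $X=0$. So $0\le\int T_4\,d\nu\le K\varepsilon\mu$.

For this $f$ we have $\Psi(x)=\re[W/(1+xW)]$, where $W$ is given by \eqref{W} with $|v_0|_Q$ replaced by $(|v_0|_Q^2+\varepsilon^2)^{1/2}$. Either $W=0$, in which case $\mathcal Jf=0$, or $\im W>0$. In the latter case
$$\int_0^\infty\Big[\frac1{1+xW}-\frac1{1+x}\Big]\frac{dx}x=-\log W,\qquad \int_0^\infty\Big[\frac1{1+x}-1+e^{-1/x}\Big]\frac{dx}x=-\gamma_E.$$
Thus \eqref{Jf} gives $\mathcal Jf=J(W)$. The left side of \eqref{exp} does not depend on $\varepsilon$, and $J(W)\to J(W_Q)$ uniformly as $\varepsilon\to0$. Divide \eqref{exp} by $\mu$, pass to the limit along the sequence, and then let $\varepsilon\to0$. This proves \eqref{master}.\hfill$\Box$

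\app{C}{Proof of Lemma \ref{L3}}

{\bf Step 1: Invariance.} Let $\mathbb T$ be the closure of $\{e^{tS}\}$, a compact group. The average of $R^{-1}H_0R$ over $R\in\mathbb T$ is $D_0$. If $h\to0$, then $D\to S$, and \eqref{inv} shows that $\nu_0$ is $\mathbb T$-invariant. If $S=0$ this is trivial.

For $\mathbb T$-invariant $\varphi$ we have $\nabla\varphi\cdot S\theta=0$. Dividing \eqref{inv} by $h$ then gives $\int\nabla\varphi\cdot H_0\theta\,d\nu_0=0$, and averaging over $\mathbb T$ gives $\int\nabla\varphi\cdot D_0\theta\,d\nu_0=0$. For general $\varphi$, the last integral is unchanged when $\varphi$ is replaced by its $\mathbb T$-average, because $D_0$ commutes with $\mathbb T$. So it vanishes for all $\varphi$, which proves (i).

\medskip
{\bf Step 2: Choice of coordinates.} A convergent sequence of changes of the variable $X$, with invertible limit, preserves $\gamma$ and the strong noise property.

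If $h\to0$, let $\Pi_j'=\Pi_j+O(h)$ be the Riesz projections of $D$ near the eigenvalues of $S$. Put $T=\sum_j\Pi_j'\Pi_j=I+O(h)$, a real matrix. Then $T^{-1}DT$ commutes with every $\Pi_j$ and equals $S+hH+[S,T-I]+O(h^2)$. The commutator has zero diagonal blocks. Hence
\begin{equation}\label{block}
T^{-1}DT=S+hD_1,\qquad D_1=\sum_j\Pi_jH\Pi_j+O(h)\to D_0,\qquad D_1S=SD_1.
\end{equation}
If $S=0$ and $h=1$, put $D_1=H$. In the same way, the Riesz projections of $D_1$ give a further change of variable, tending to $I$ and commuting with $S$, after which $E_1$ and $E_2$ are invariant under $D_1$.

Write $\alpha_0=\alpha(D_0)$ and fix a small $\varepsilon>0$. Rescale a Jordan basis of $D_0$, and average the resulting inner product over $\mathbb T$. We obtain an inner product for which $S$ is skew, $E_1\perp E_2$, and, far enough along the sequence,
\begin{equation}\label{ray}
\big|\langle x,Dx\rangle-h\alpha_0|x|^2\big|\le\varepsilon h|x|^2\ \text{ on }E_1,\qquad \langle x,Dx\rangle\le h(\alpha_0-2\varepsilon)|x|^2\ \text{ on }E_2.
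\end{equation}
We take orthonormal coordinates for it and apply Lemma \ref{L2} in these coordinates. It suffices to argue along subsequences with $\nu\to\nu_0$. Formula \eqref{master} with $Q=I$ gives $\gamma\le h(\alpha_0+\varepsilon)+O(\mu)$, which proves (ii).

\medskip
{\bf Step 3: Concentration on $E_1$.} Write $\theta=\theta_1+\theta_2$ with $\theta_i\in E_i$. For $0<r\le1$ define $Q_r$ by $|\theta|_{Q_r}^2=|\theta_1|^2+r^2|\theta_2|^2$. Put $W_r=W_{Q_r}$ and $\pi_r(\theta)=|\theta_1|^2/|\theta|_{Q_r}^2$, so that $\pi_r\ge\pi_1$. The first integrand in \eqref{master} is the convex combination of the Rayleigh quotients of $D$ at $\theta_1$ and $\theta_2$, with weights $\pi_r$ and $1-\pi_r$. Subtracting \eqref{master} for $Q_1$ from \eqref{master} for $Q_r$, and using \eqref{ray}, we get
\begin{equation}\label{cmp}
\frac{\varepsilon h}\mu\int(\pi_r-\pi_1)\,d\nu+\chi\int[J(W_r)-J(W_1)]\,d\nu_0\le o(1).
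\end{equation}
Since $h/\mu\to\infty$, we have $\pi_r=\pi_1$ $\nu_0$-almost everywhere. So $\nu_0$ is carried by $E_1\cup E_2$. Since $\chi>0$, \eqref{cmp} also gives $\int J(W_r)\,d\nu_0\le\int J(W_1)\,d\nu_0$ for every $r$.

On $E_1$, $W_r$ is bounded uniformly in $r$. On $E_2$, $\re W_r$ does not depend on $r$, whereas $|W_r|\ge|C_0\theta||v_{0,1}|/r$, where $v_{0,1}\ne0$ is the component of $v_0$ in $E_1$. In a vertical strip $J(W)\sim\frac\pi2|W|$ at infinity, so $J(W)\ge|W|-K$ there. Therefore
$$\frac{|v_{0,1}|}r\int_{E_2}|C_0\theta|\,d\nu_0\le K\qquad\text{for all }r\in(0,1].$$
Hence the restriction of $\nu_0$ to $E_2$ is supported in $\ker C_0$. By (i), the span of its support is invariant under $S$ and $D_0$, so this restriction is zero. Thus $\int|\theta_2|^2d\nu\to0$. Now \eqref{master} and \eqref{ray} give $\liminf\gamma/h\ge\alpha_0-\varepsilon$, which proves (iii).\hfill$\Box$

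\app{D}{Proof of Theorem \ref{T1}}
Put $h_0=\big(\frac{4(m+1)}m\sigma^{-2}\log\sigma\big)^{1/m}$ and $\beta=h_0^{1-m}$. Then $\mu\to0$, $\kappa\to0$ and $\chi=1$. By \eqref{Lam},
$$\Lambda\sim\log(1/\rho)\sim\frac{2(m+1)}m\log\sigma.$$
So $h:=(\delta\Lambda)^{1/m}\sim h_0$, and $h/\mu\sim\Lambda\to\infty$.

Let $\Pi_j$ be the spectral projections of $A$. By (A1), the quantities
$$x_{j,l}=h^{1-l}C(A-i\omega_jI)^{l-1}\Pi_jX,\qquad 1\le l\le m_j,$$
are coordinates of $X$; the nonreal ones come in conjugate pairs. They satisfy
$$\dot x_{j,l}=i\omega_jx_{j,l}+hx_{j,l+1}+h^{1-l}b_{j,l}Z,\qquad CX=\sum_jx_{j,1},$$
where $x_{j,m_j+1}=0$ and $b_{j,l}$ is the coefficient of $(s-i\omega_j)^{-l}$ in $C(sI-A)^{-1}b$. By \eqref{pq}, this rational function equals $(s+\lambda)(1-q/p)-CL$. Hence $b_{j,m}=r_j$ when $m_j=m$.

We thus have a strong noise sequence with $\tilde A=S+hN$, where $S$ multiplies block $j$ by $i\omega_j$ and $N$ is the shift. The vector $v_0$ has entries $r_j$ in the positions $(j,m)$ and zeros elsewhere. The entries of $\mu\Lambda v$ are $h^{m+1-l}b_{j,l}$, so
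\begin{equation}\label{Dh}
D=S+h(N+v_0C)+O(h^2).
\end{equation}
On a block of size $m$, the matrix $D_0$ is the companion matrix of $s^m-r_j$, and the component of $v_0$ is a cyclic vector for it. On smaller blocks $D_0$ is the nilpotent shift. If $m\ge2$, then $\alpha_*\ge0$, because the $m$-th roots of $r_j$ sum to zero. So in all cases $\alpha(D_0)=\alpha_*$ and $v_0\notin E_2$. A complex subspace invariant under $S$ splits along the blocks, and each block of $D_0$ is observable from $x_{j,1}$. Lemma \ref{L3}(iii) therefore gives \eqref{strong}.

For $m\ge3$, every nonzero number has an $m$-th root with positive real part. For $m=2$, this fails only for negative numbers. It remains to treat the case where $m=2$ and all $r_j<0$. Here
$$\mu=\frac2{\sigma\sqrt{6\log\sigma}},\qquad h^2=o(\mu).$$
By \eqref{Dh} and \eqref{block}, we may suppose that $D=S+hD_0+O(h^2)$. Both $S$ and $D_0$ are skew for the norm
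$$|x|_Q^2=\sum_j|x_{j,1}|^2+\sum_{m_j=2}\frac{|x_{j,2}|^2}{|r_j|}.$$
So, along a subsequence with $\nu\to\nu_0$, formula \eqref{master} gives $\gamma/\mu\to\int J(W_Q)\,d\nu_0$.

Normalize $|\theta|_Q=1$. We have $\langle v_0,\theta\rangle_Q=-\sum_{m_j=2}\theta_{j,2}=-C_0D_0\theta$. Therefore
$$\re W_Q\,(\log|W_Q|+\gamma_E)=-(C_0D_0\theta)(C_0\theta)\big(\log(|v_0|_Q|C_0\theta|)+\gamma_E\big).$$
This is the derivative of a $C^1$ function of $C_0\theta$ along the flow $e^{tD_0}$. Its integral vanishes by Lemma \ref{L3}(i), and hence
\begin{equation}\label{pos}
\int J(W_Q)\,d\nu_0=\int\im W_Q\cdot\arg W_Q\,d\nu_0.
\end{equation}
The integrand on the right is bounded and nonnegative. Since $C_0v_0=0$, a vector with $C_0\theta\ne0$ is not parallel to $v_0$, so the integrand is positive there. By invariance and observability, $\nu_0$ is not carried by $\ker C_0$. Thus every subsequential limit of $\gamma/\mu$ is finite and positive, which is \eqref{crit}.

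For the ramp exosystem there is one block, with $r=-\lambda q(0)$. Write $\theta=(\cos t,\sqrt{|r|}\sin t)$. Invariance under $D_0$ makes $t$ uniformly distributed, and $W_Q=\sqrt{|r|}(-\cos t\sin t+i\cos^2t)$. The reflection $t\mapsto-t$ replaces $\arg W_Q$ by $\pi-\arg W_Q$. So \eqref{pos} becomes
\begin{equation}\label{ramp}
\int J(W_Q)\,d\nu_0=\frac\pi4\sqrt{|r|},
\end{equation}
which gives the stated equivalent of $\gamma$.\hfill$\Box$

\app{E}{Proof of Theorem \ref{T2}}
By passing to subsequences, it is enough to treat two cases.

\emph{Case 1: $\sigma^2\le K_0\lambda$ for a constant $K_0\ge1$.} Then $g=1$. Choose coordinates in which $\langle\eta,(A+LC)\eta\rangle\le-a_1|\eta|^2$ with $a_1>0$. Put $\tau=1+1/K_0\in(1,2]$ and $R=(Z^2+|\eta|^2)^{1/2}$. The generator of \eqref{Zeta} satisfies
\begin{align*}
\tau^{-1}\cL R^\tau&\le R^{\tau-2}\big[-a_1|\eta|^2-\lambda Z^2+ZC\eta+\tfrac12\sigma^2(1+|L|^2)Z^2\big]\le-\tfrac{a_1}2R^\tau+K_1\lambda|Z|^\tau,\\
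\tau^{-1}\cL|Z|^\tau&\le-\tfrac\lambda2|Z|^\tau+|C||Z|^{\tau-1}R\le-\tfrac\lambda4|Z|^\tau+K_2\lambda^{1-\tau}R^\tau,
\end{align*}
with $K_1,K_2$ independent of $\lambda$. We used $(\tau-1)\sigma^2\le\lambda$ and Young's inequality. It\^o's formula for $|Z|^\tau$ follows by approximation with $(Z^2+\varepsilon)^{\tau/2}$. For large $\lambda$, the function $V=R^\tau+4K_1|Z|^\tau$ therefore satisfies $\cL V\le-\tau a_2V$, where $a_2=a_1/(4+16K_1)$. Thus $\E\|\Phi(t)\|^\tau\le Ke^{-\tau a_2t}$, and Jensen's inequality gives $\gamma\le-a_2$.

\emph{Case 2: $\sigma^2/\lambda\to\infty$.} System \eqref{ZX} is a strong noise sequence with $\beta=\lambda$ and $v=L+AL/\lambda\to L$. Indeed, $\kappa\sim\mu\to0$ and $\rho=\mu^2/\lambda$, so that
$$\kappa\log(1/\rho)=(1+o(1))\frac{2c\log c}{\sigma^2}+o(1).$$
Hence $\chi=1-g$, and \eqref{Lam} gives
\begin{equation}\label{Dg}
D=A+\mu\Lambda\,vC,\qquad \mu\Lambda\sim1-\rho^\kappa\to g.
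\end{equation}
Apply Lemma \ref{L3} with $S=0$, $h=1$ and $D_0=A+gLC$. Part (ii) gives $\limsup\gamma\le\alpha(A+gLC)$, which is negative if $g=1$. If $g<1$, then $\chi>0$. Moreover $(D_0,C)$ is observable, and $L\notin E_2$ because $(D_0,L)$ is controllable. Part (iii) completes the proof.\hfill$\Box$

\app{F}{Proof of Theorem \ref{T3}}
If $m\ge2$, Theorem \ref{T1} and Lemma \ref{L1} show that every design fails for large $\sigma$.

Let $m=1$ and let \eqref{G} hold. If no $c_0$ exists, there is a sequence with $c\to\infty$ and $\gamma\ge0$. We may suppose that $g(c,\sigma)\to g$. Theorem \ref{T2} and the first part of \eqref{G} exclude $g>0$. So $g=0$, and Case 2 of Appendix E applies. In \eqref{Dg} take $S=A$, $h=\mu\Lambda\to0$ and $H=vC\to LC$. Then $h/\mu=\Lambda\to\infty$. By \eqref{pq}, the eigenvalues of $D_0=\sum_j\Pi_jLC\Pi_j$ are
$$C\Pi_jL=-q(i\omega_j)/p'(i\omega_j).$$
Lemma \ref{L3}(ii) and the second part of \eqref{G} give $\limsup\gamma/h<0$, a contradiction.

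Finally, when $m=1$ the matrix $A$ is similar to a skew matrix, so a solution $P>0$ exists. In coordinates where $P=I$, the matrix $A$ is skew and $L=-C^\top$. Observability shows that $A-gC^\top C$ is Hurwitz for every $g>0$. It also gives $q(i\omega_j)/p'(i\omega_j)=C\Pi_jC^\top>0$, since the $\Pi_j$ are orthogonal projections. Hence \eqref{G} holds.\hfill$\Box$

\app{G}{Proof of Theorem \ref{T4}}

(i) Put $K_*=8q_1^2/(\pi^2q_0)$. Consider a sequence with $c\to\infty$ and $\sigma^2/(c\log^3c)\to K_\infty\in[0,\infty)\setminus\{K_*\}$. It suffices to show that $\gamma$ eventually has the sign of $K_\infty-K_*$. We may suppose that $g(c,\sigma)\to g$. If $g>0$, then $K_\infty=0$. In that case Theorem \ref{T2} gives $\gamma<0$, because $s^2+gq_1s+gq_0$ is Hurwitz.

Let $g=0$, that is, $\tau:=2c\log c/\sigma^2\to0$. Choose coordinates with $A=\sbm{0&1\\0&0}$, $C=[1,0]$ and $L=-[q_1,q_0]^\top$. Then $b=-[\lambda q_1+q_0,\lambda q_0]^\top$. Take $\beta=\lambda/\sqrt\tau$. Since $c\log c\le\sigma^2\le Kc\log^3c$ eventually,
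$$\mu\sim\frac{\sqrt\tau}{\log c},\qquad\kappa\sim\frac\tau{\log c},\qquad\log\frac1\rho\sim\log c,\qquad\chi=1,\qquad\Lambda\sim\log c.$$
Put $h=(\lambda\delta\Lambda)^{1/2}\sim\sqrt\tau$ and use the coordinates $(X_1,X_2/h)$. We obtain a strong noise sequence with $v_0=[0,-q_0]^\top$, $h/\mu\to\infty$ and
$$D=h\begin{bmatrix}0&1\\-q_0&0\end{bmatrix}-h^2\Big(q_1+\frac{q_0}\lambda\Big)\begin{bmatrix}1&0\\0&0\end{bmatrix}.$$
Let $|x|_Q^2=x_1^2+x_2^2/q_0$. By Lemma \ref{L3}(i), $\nu_0$ is uniform on the circle $|x|_Q=1$. The computation \eqref{ramp} applies with $r=-q_0$. Thus \eqref{master} gives
$$\gamma=-\Big(\frac{q_1}2+o(1)\Big)h^2+\Big(\frac\pi4\sqrt{q_0}+o(1)\Big)\mu.$$
Since $\mu/h^2\to\sqrt{K_\infty/2}$, we conclude that $\gamma/h^2\to\frac{q_1}2\big(\sqrt{K_\infty/K_*}-1\big)$, as required.

(ii) Put $K_*=2/|\log(1-g_*)|$. If $\sigma^2/(c\log c)\to K_\infty\in[0,\infty)$, then $g(c,\sigma)\to1-e^{-2/K_\infty}$, read as $1$ when $K_\infty=0$. For $K_\infty<K_*$ this limit lies in $(g_*,1]$, so $\gamma<0$ eventually by Theorem \ref{T2}. Hence $\liminf\sigma_*^2/(c\log c)\ge K_*$. By hypothesis, there are values $K_\infty>K_*$ arbitrarily close to $K_*$ for which Theorem \ref{T2} gives $\gamma$ a positive limit. Hence $\limsup\sigma_*^2/(c\log c)\le K_*$.\hfill$\Box$

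\end{document}
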